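# Facility Location with Fair Outliers: The Parameterized Approximation Threshold Is 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Facility Location with Fair Outliers*, the clients form $\omega$ groups, and each group has its own bound on the number of clients left unserved. Dabas, Khuller and Rivkin showed that solving the problem exactly is W[1]-hard with parameter $\omega$. The known constant-factor approximations either exceed the outlier bounds or have a running time whose exponent grows with $\omega$.

We determine the best ratio achievable in time $h(\omega)\cdot\mathrm{poly}(n)$ when every bound is respected. We give a deterministic $(2+\varepsilon)$-approximation, and we rule out a $(2-\varepsilon)$-approximation under the Exponential Time Hypothesis. In time $n^{O(\omega)}$ we obtain ratio $1.71$, improving on a ratio of about $3.9$.

For *$k$-Median with Fair Outliers*, the same threshold governs the number of centers. In fixed-parameter time, $2k$ centers suffice for a $(2+\varepsilon)$-approximation with no extra outliers, while $(2-\varepsilon)k$ centers allow no finite ratio.

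## 1 Introduction

Facility location and $k$-median ask for a small or inexpensive set of facilities close to a set of clients. A few remote clients can dominate either objective, so Charikar et al. [4] allowed a prescribed number of clients to go unserved. With one global allowance, all of these outliers may come from the same community. The fair versions of the problems [2, 6, 14] therefore give each community its own allowance.

Let $\mathcal F$ be a set of facilities and $C$ a set of clients in a metric $d$, where points may be co-located. The clients are partitioned into groups $C_1,\dots,C_\omega$ with integer outlier budgets $0\le\ell_g\le|C_g|$. Put $m_g=|C_g|-\ell_g$. For $A\subseteq\mathcal F$, the *connection cost* $\mathrm{conn}(A)$ is the sum, over all groups $g$, of the $m_g$ smallest distances $d(j,A)$ with $j\in C_g$. We write $n=|\mathcal F|+|C|$, and $|I|$ for the input length.

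**Definition 1.1 (Facility Location with Fair Outliers).** Given opening costs $f_i\ge0$, find $A\subseteq\mathcal F$ minimizing $f(A)+\mathrm{conn}(A)$, where $f(A)=\sum_{i\in A}f_i$.

**Definition 1.2 ($k$-Median with Fair Outliers).** Given $k$, find $A\subseteq\mathcal F$ with $|A|\le k$ minimizing $\mathrm{conn}(A)$.

Each known algorithm for the first problem gives something up.

- Inamdar and Varadarajan [14] respect the budgets in polynomial time, with ratio $O(\log\omega)$.
- Bajpai, Chekuri and Kulkarni [3] respect the budgets with ratio $3.936+\varepsilon$, but the exponent of their running time grows with $\omega$.
- Dabas, Khuller and Rivkin [6] obtain ratio $O(1/\varepsilon)$ in polynomial time, but exceed the budgets by a factor $1+2\varepsilon$.

The last paper also proves that exact optimization is W[1]-hard in $\omega$. This leaves open whether exact fairness and a constant ratio can be had together in fixed-parameter time, and if so, which constant.

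### 1.1 Our Contributions

We answer both questions.

**Theorem 1.3.** *For every $\varepsilon\in(0,1]$, Facility Location with Fair Outliers has a deterministic $(2+\varepsilon)$-approximation that respects every outlier budget and runs in time $2^{\tilde O(\omega^2)\,\mathrm{poly}(1/\varepsilon)}|I|^{O(1)}$.*

**Theorem 1.4.** *Assume the Exponential Time Hypothesis (ETH). For every $\varepsilon>0$ and computable $h$, the problem has no $(2-\varepsilon)$-approximation running in time $h(\omega)|I|^{O(1)}$. This holds even on a line with unit opening costs.*

The barrier disappears if the exponent may depend on $\omega$. The next ratio improves on [3] for every fixed $\omega$, and it is below the ratio 2 of Jain et al. [15] for a single group.

**Theorem 1.5.** *The problem has a deterministic $1.71$-approximation that respects every outlier budget and runs in time $|I|^{O(\omega)}$.*

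For $k$-median we determine the factor by which the number of centers must grow.

**Theorem 1.6.** *For $k$-Median with Fair Outliers, one can find at most $2k$ centers with connection cost at most $(2+\varepsilon)\mathrm{OPT}$ in time $2^{\mathrm{poly}(\omega/\varepsilon)}|I|^{O(1)}$. Under ETH, for every $\varepsilon>0$, no algorithm running in time $h(\omega)|I|^{O(1)}$ achieves a finite ratio with at most $(2-\varepsilon)k$ centers.*

The main difficulty lies in the few *heavy* facilities that each carry a noticeable share of the optimal opening cost. Earlier algorithms guess them [3, 4], which we cannot afford. We proceed in three steps.

1. We build a short list containing a replacement for every heavy facility. A replacement may lose a few clients of a group, but only if it reaches many more clients of that group whom the optimum leaves unserved.
2. We open the other facilities greedily, guided by a convex program with one barrier term per group. At this point we have paid the optimal opening cost once and the optimal connection cost three times.
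3. We pay the optimal opening cost a second time. The surplus from Step 1 ensures that each remaining shortfall can be repaired by a single facility. We can therefore choose these facilities so that they also lower the connection factor from 3 to 2.

The results are theoretical, and we have not optimized the dependence on $\varepsilon$.

### 1.2 Organization of the paper

Section 2 discusses earlier work. Section 3 proves Theorems 1.3 and 1.5, and Section 4 gives the $k$-median algorithm. Both lower bounds are proved in Appendix A.

## 2 Related Work

***Clustering with Outliers:*** For one group, facility location with outliers has a 3-approximation [4] and a 2-approximation [15]. Without outliers, the lower bound is $1.463$ [10]; see [13] for recent work at that threshold. For $k$-median with outliers, iterative rounding gives ratios near 7 [11, 16]. It also handles $\omega$ coverage constraints if $O(\omega)$ facilities may remain fractional [11].

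***Fairness for Outliers:*** The $O(\log\omega)$ ratio of [14] is asymptotically optimal in polynomial time. For fixed $\omega$, the ratio in [3] is $\frac e{e-1}(\beta+1+\varepsilon)$, where $\beta$ is an LP-based ratio for ordinary facility location. It exceeds $3.89$ even for $\beta=1.463$. For $k$-median, the algorithms of [2] and [6] exceed the outlier budgets by factors $3k+2$ and $\omega+\varepsilon$, respectively. The parameterized algorithms of [1, 5] take both $k$ and the number of outliers as parameters, whereas both are unrestricted here. A recent preprint of Luo [17] also concerns facility location with exact quotas. We have not consulted its full text, and our comparisons do not account for it.

***Techniques:*** The client offers in Section 3.3 come from the greedy algorithms of [15, 18]. Sections 3.4 and 3.5 use greedy augmentation [10] and the locally greedy analysis of [9]. Our short list is in the spirit of sunflower and representative-set arguments from parameterized algorithms. The lower bound combines the co-located clients and complemented coordinates of [6] with the gap theorem of [12]. Related encodings of constraint satisfaction are used for multidimensional knapsack [8].

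## 3 Facility Location with Fair Outliers

We prove a statement that controls the two costs separately.

**Theorem 3.1.** *Suppose we are given $P,D>0$ such that some $O\subseteq\mathcal F$ has $f(O)\le P$ and $\mathrm{conn}(O)\le D$. In the time stated in Theorem 1.3, we can find $G\subseteq\mathcal F$ with $f(G)\le(2+\varepsilon)P$ and $\mathrm{conn}(G)\le(2+\varepsilon)D$.*

Theorem 1.3 follows by trying the polynomially many relevant powers of $1+\varepsilon$ for $P$ and $D$, and rescaling $\varepsilon$. If one of the optimal costs is zero, a bound below a third of the smallest positive opening cost or distance forces the corresponding cost of $G$ to be zero.

**Conventions.** Scale opening costs and distances separately so that $P=D=1$. Fix $O$, and fix an assignment $\sigma^*$ of exactly $m_g$ clients of each group to $O$ with total distance at most 1. We assume that $1/\varepsilon$ is an integer exceeding a sufficiently large absolute constant. It suffices to obtain factors $2+O(\sqrt\varepsilon)$, where $O(\cdot)$ hides absolute constants. Set
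$$\theta=\varepsilon^8/\omega,\qquad\gamma=\theta^4,\qquad c=1+\sqrt2 .$$

A facility is *heavy* if $f_i>\theta$, *light* if $f_i\le\theta$, and *tiny* if $f_i\le\gamma$. Split $O$ into $O_{\rm heavy}$ and $O_{\rm light}$, and note that $|O_{\rm heavy}|\le1/\theta$.

Let $N_g(A,r)$ be the number of clients of $C_g$ within distance $r$ of $A$. For integer demands $m'=(m'_g)$, the cheapest way to serve $m'_g$ clients of each group costs
$$\mathrm{conn}(A;m')=\sum_g\int_0^\infty\bigl(m'_g-N_g(A,r)\bigr)^+dr. \tag{1}$$
Each $N_g(\cdot,r)$ is a coverage function, so each integrand is nonincreasing and supermodular in $A$.

### 3.1 A Short List of Heavy Facilities

**Lemma 3.2.** *Let $U$ be a finite set of points, let $K\ge2$, and let $0<\Delta_1<\dots<\Delta_T<\Delta_{T+1}=\infty$. In polynomial time we can find $W\subseteq U$ with $|W|\le K^T$ such that every $o\in U$ satisfies one of the following:*

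*(i) some point of $W$ is within distance $\Delta_1$ of $o$;*

*(ii) for some $t\le T$, there are $K$ points of $W$ within distance $\Delta_{t+1}$ of $o$ that are pairwise more than $\Delta_t$ apart.*

*Proof.* Start with $W=\emptyset$ and scan $U$. On reaching $o$, do the following separately for each $t$. Go through the points of $W$ within distance $\Delta_{t+1}$ of $o$, from newest to oldest, and mark a point if it is more than $\Delta_t$ from all points already marked. If (i) holds or some $t$ produces $K$ marks, skip $o$. Otherwise insert $o$ into $W$. In either case $o$ now satisfies (i) or (ii).

For $a\in W$, let $n_t(a)$ count the points of $W$ that are within distance $\Delta_t$ of $a$ and were inserted no later than $a$. Then $n_1(a)=1$. When $a$ was inserted, fewer than $K$ points were marked for $t$. Every older point $b$ within distance $\Delta_{t+1}$ of $a$ was within distance $\Delta_t$ of a marked point inserted no earlier than $b$. By induction,
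$$n_{t+1}(a)\le1+(K-1)K^{t-1}\le K^t.$$
For the last point inserted, $n_{T+1}(a)=|W|$. ∎

A *size vector* is a nonzero vector $v=(v_g)$ whose entries are zero or powers of two in $[1,n]$. Fix one. For each $g$ with $v_g>0$, make the following definitions.

- Let $r_g^-$ and $r_g^+$ be $\gamma/v_g$ and $1/(\gamma v_g)$, each rounded up to an integer power of $1+\varepsilon$. Let $\mathcal R_g$ be the set of all such powers in $[r_g^-,r_g^+]$.
- Put $\tau_g=\varepsilon\gamma/v_g$. Call $\xi\in[0,1]^{C_g}$ *sparse* if
$$\sum_{j\in C_g}\xi_j(\tau_g-d_{ij})^+\le f_i\qquad\text{for all }i\in\mathcal F. \tag{2}$$
- Let $\mathrm{mass}_g(a,r)$ be the largest total weight of a sparse vector supported within distance $r$ of $a$. This is the value of a linear program.

The number of pairs $(g,r)$ with $r\in\mathcal R_g$ is at most some $T_0=O(\omega\varepsilon^{-1}\log(1/\theta))$. The *profile* of a heavy facility $a$ with $f_a\le1$ consists of the integers
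$$\Bigl\lceil\frac{f_a}{\varepsilon\theta}\Bigr\rceil\qquad\text{and}\qquad\Bigl\lfloor\frac{\min\{\mathrm{mass}_g(a,r),\,2v_g\}}{\gamma^2v_g}\Bigr\rfloor\quad\text{for all such pairs }(g,r).$$

Let $r_1<\dots<r_T$ be the elements of $\bigcup_g\mathcal R_g$. Apply Lemma 3.2 to each class of facilities with a common profile, using
$$\Delta_t=2(1+\varepsilon)r_t,\qquad K=\lceil5T_0/(\varepsilon\gamma^3)\rceil+1.$$
The *list* $\mathcal A$ is the union of the resulting sets over all size vectors and profiles. It satisfies
$$|\mathcal A|\le(2+\log_2 n)^\omega\,\theta^{-O(T_0)}. \tag{3}$$

### 3.2 Exchanging the Heavy Facilities

The *weighted cost* of an assignment relative to a set $A_0$ counts distances to facilities of $A_0$ once and all other distances $c$ times.

**Lemma 3.3.** *There are a set $A_0\subseteq\mathcal A$, a set $O'$ of light facilities, and numbers $V_g$, each zero or a power of two in $[1,n]$, with the following properties.*

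*(a) $|A_0|\le1/\theta$, $\;f(A_0)\le f(O_{\rm heavy})+\varepsilon$, and $f(O')\le f(O_{\rm light})+\varepsilon$.*

*(b) At least $m_g-2\theta^3V_g$ clients of each group can be assigned to $A_0\cup O'$ at total weighted cost at most $3+O(\varepsilon)$.*

*(c) If $V_g>0$, then at least $V_g/2$ clients of $C_g$ that are unserved in $\sigma^*$ lie within distance $10/V_g$ of $A_0$.*

*Proof.* Start with $A_0=\emptyset$ and $O'=O_{\rm light}$. Clients of light facilities keep their assignment. We process the heavy facilities that serve a client in $\sigma^*$ one at a time.

Processing a facility $o$ adds a replacement $a$ to $A_0$ with $f_a\le f_o+\varepsilon\theta$. Some clients $j$ of $o$ are exchanged, one for one, for *substitutes* from the same group $g$. The substitute of $j$ is assigned to $a$ and will lie within distance
$$(1+\varepsilon)d_{oj}+r_g^- \tag{4}$$
of it. Here the radii come from the size vector $v$ of $o$, defined as follows. If $S_g$ is the set of clients of group $g$ served by $o$, then $v_g\le|S_g|<2v_g$, with $v_g=0$ when $S_g=\emptyset$.

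Call a client *used* if it is served in $\sigma^*$ or has already been chosen as a substitute. Substitutes are always chosen among unused clients. Let $\sigma$ extend $\sigma^*$ by sending each substitute to its replacement facility. The terms $r_g^-$ in (4) add up to at most $4\gamma$ for each pair $(o,g)$. Hence, at all times, the opening cost plus the total distance of $\sigma$ is at most $4+O(\varepsilon)\le5$.

**Splitting the clients of $o$.** For each $g$ with $v_g>0$, start with $H_g=S_g$. While the indicator vector of $H_g$ violates (2) at some facility $i$, add $i$ to $O'$, assign to it the clients of $H_g$ at distance less than $\tau_g$ from it, and remove them from $H_g$.

Such a step costs less than $\tau_g$ per removed client, including $f_i$. The total for the pair $(o,g)$ is at most $2v_g\tau_g\le\gamma$, so the facilities added are tiny. At the end, the indicator vector of $H_g$ is sparse.

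**Choosing the replacement.** We find $a\in\mathcal A$ with the same profile as $o$, and a radius $\rho\in\{0,r_1,\dots,r_T\}$, such that:

- **(P1)** $d_{oa}\le2(1+\varepsilon)r$ for every $r\in\{r_1,\dots,r_T\}$ with $r>\rho$.
- **(P2)** For every $g$ and every $r\in\mathcal R_g$ with $r\le\rho$, the number of unused clients of $C_g$ within distance $r$ of $a$ is at least $|\{j\in H_g:d_{oj}\le r\}|-2\gamma^2v_g$.

Consider the set $W$ built for the profile class of $o$. In case (i) of Lemma 3.2, take the point it provides and set $\rho=0$. In case (ii), set $\rho=r_t$ and let $a_1,\dots,a_K$ be the points it provides. All of them satisfy (P1).

Fix $g$ and $r\in\mathcal R_g$ with $r\le\rho$, and let $\xi^s$ attain $\mathrm{mass}_g(a_s,r)$. Clients in the supports of two different vectors $\xi^s$ are more than $2\varepsilon\rho\ge2\tau_g$ apart. So the supports are disjoint, and each facility is within distance $\tau_g$ of at most one of them.

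Every used client satisfies $\tau_g\le d_{\sigma(j)j}+(\tau_g-d_{\sigma(j)j})^+$. Summing with weights $\xi^s_j$ and applying (2) once to each facility of $\sigma$ gives
$$\tau_g\sum_{s=1}^K\sum_{j\text{ used}}\xi^s_j\;\le\sum_{j\text{ used}}d_{\sigma(j)j}+\sum_{i\in\mathrm{im}\,\sigma}f_i\;\le5.$$
Thus at most $5/(\varepsilon\gamma^3)$ indices $s$ put weight more than $\gamma^2v_g$ on used clients.

By the choice of $K$, some $a=a_s$ avoids this event for all pairs $(g,r)$. It has at least $\mathrm{mass}_g(a,r)-\gamma^2v_g$ unused clients of $C_g$ within distance $r$. Since $H_g$ is sparse, $|H_g|<2v_g$, and the profiles agree,
$$\mathrm{mass}_g(a,r)\ge|\{j\in H_g:d_{oj}\le r\}|-\gamma^2v_g.$$
This proves (P2).

**Reassigning $H_g$.** Fix $g$ with $v_g>0$. If $\rho<r_g^-$, assign all of $H_g$ to $a$. By (P1), its cost grows by $O(v_gr_g^-)=O(\gamma)$.

Otherwise put $\rho_g=\min\{\rho,r_g^+\}\in\mathcal R_g$ and $\kappa=\lfloor2\gamma^2v_g\rfloor$. Sort the clients of $H_g$ within distance $\rho_g$ of $o$ by their distance to $o$. For $s\ge1$, exchange the $(\kappa+s)$-th of them, say $j$, for the $s$-th nearest unused client of $C_g$ to $a$. Applying (P2) with the least $r\in\mathcal R_g$ satisfying $r\ge d_{oj}$ shows that this substitute exists and obeys (4).

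Let $J$ be the set of clients of $H_g$ not exchanged. It consists of at most $\kappa$ clients within distance $\rho_g$ of $o$, together with all those farther away. There are three cases.

1. *$\rho<r_g^+$.* Assign $J$ to $a$. Since $(1+\varepsilon)\rho\in\mathcal R_g$, (P1) gives $d_{oa}\le2(1+\varepsilon)^2\rho$. Each far client pays at most $(3+O(\varepsilon))d_{oj}$. The cost of the near clients grows by $O(\kappa r_g^+)=O(\gamma)$ in total.

2. *$\rho\ge r_g^+$, and some tiny facility is within distance $10/v_g$ of $o$.* Add that facility to $O'$ and assign $J$ to it. As $\sigma^*$ has total distance at most 1, we have $|J|\le\kappa+1/r_g^+\le2\gamma v_g$. The weighted cost is therefore at most $c\sum_{j\in J}d_{oj}+O(\gamma)$.

3. *$\rho\ge r_g^+$, and there is no such tiny facility.* Leave $J$ unserved. Again $|J|\le2\gamma v_g$.

   Every client of $S_g\setminus H_g$ is within distance $\tau_g\le1/v_g$ of a tiny facility, so it is more than $9/v_g$ from $o$. At most $v_g/9$ clients of $S_g$ are that far from $o$. Hence at least $8v_g/9$ clients of $H_g$ are within distance $9/v_g$ of $o$.

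   Apply (P2) with a radius in $\mathcal R_g\cap[9/v_g,10/v_g]$. It gives at least $v_g/2$ clients of $C_g$ within distance $10/v_g$ of $a$ that are unserved in $\sigma^*$.

**Totals.** Let $V_g$ be the largest $v_g$ for which Case 3 occurred for group $g$, or zero if it never did. Then (c) holds, and group $g$ loses at most $2\gamma V_g/\theta=2\theta^3V_g$ clients.

There are at most $\omega/\theta$ pairs $(o,g)$. Each adds at most $2\gamma$ to $f(O')$ and contributes an additive $O(\gamma)$ to the weighted cost. Apart from these terms, each distance in $\sigma^*$ is multiplied by at most $3+O(\varepsilon)$, since $c<3$. As $\omega\gamma/\theta\le\varepsilon^2$, properties (a) and (b) follow. ∎

### 3.3 Opening the Light Facilities

**Lemma 3.4.** *We are given $A_0\subseteq\mathcal F$, integer demands $0\le m'_g\le|C_g|$, and $P'\in[0,2]$. Suppose there is a set $O'$ of light facilities with $f(O')\le P'$ such that at least $m'_g$ clients of each group can be assigned to $A_0\cup O'$ at weighted cost at most $D'\le4$.*

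*Then in time polynomial in $|I|$ and $1/\varepsilon$ we can find $A\supseteq A_0$, containing all facilities of cost zero, such that*
$$f(A\setminus A_0)\le P'+O(\sqrt\varepsilon),\qquad\mathrm{conn}(A;m')\le D'+O(\varepsilon).$$

First add all facilities of cost zero to $A_0$, which preserves the hypothesis. Let $L$ be the set of remaining light facilities.

For $B\subseteq L$, consider points $\zeta=(x,y,u,z)$ with coordinates in $[0,1]$ satisfying
$$\sum_{i\in L}x_{ij}+u_j+z_j=1\quad(j\in C),\qquad x_{ij}\le y_i\quad(i\in L,\ j\in C).$$
Here $z_j$ is the unserved fraction of $j$, and $u_j$ is the fraction served by $A_0\cup B$. We require $u=0$ if that set is empty. Define
$$\begin{aligned}
X&=f(B)+(1+\varepsilon)\sum_if_iy_i,\\
Y&=\sum_ju_j\,d(j,A_0\cup B)+(1+\varepsilon)c\sum_{i,j}x_{ij}d_{ij},\\
s_g&=|C_g|-m'_g+\varepsilon-\sum_{j\in C_g}z_j.
\end{aligned}$$
With $\phi(X)=\varepsilon\exp((X-P')/\varepsilon)$ and $\mu=\varepsilon^2/\omega$, let
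$$\Psi(B)=\min\Bigl\{Y+\phi(X)-\mu\sum_g\ln s_g\;:\;s_g>0\text{ for all }g\Bigr\}.$$

This is a convex program. The hypothesis gives a point $\zeta^*$ for $B=\emptyset$ with $X\le(1+\varepsilon)P'$, $Y\le(1+\varepsilon)D'$ and $s_g\ge\varepsilon$. That point is feasible for every $B$, and the minimum is attained. Call $B$ *good* if $\Psi(B)\le\Psi(\emptyset)+\varepsilon$.

**Claim 3.5.** *If $B$ is good, every minimizer satisfies $Y+\phi(X)\le D'+O(\varepsilon)\le5$. In particular, $X\le P'+\varepsilon\ln(5/\varepsilon)\le3$.*

*Proof.* Turn the minimizer into a point $\zeta'$ for the empty set. Set $y_i=1$ for $i\in B$, and move $u_j$ to $x_{ij}$ whenever the facility $i$ nearest to $j$ in $A_0\cup B$ lies in $B$. The slacks $s_g$ are unchanged, while $X'\le(1+\varepsilon)X$ and $Y'\le3Y$.

The point $(1-\varepsilon)\zeta^*+\varepsilon\zeta'$ has
$$s''_g\ge\varepsilon s_g,\qquad Y''\le D'+3\varepsilon Y,\qquad X''\le P'+2\varepsilon X.$$
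Since $\phi$ is positive, increasing and convex,
$$\phi(X'')\le\phi\bigl(P'/(1-2\varepsilon)\bigr)+2\varepsilon\phi(X)=O(\varepsilon)+2\varepsilon\phi(X).$$
This point bounds $\Psi(\emptyset)$ from above. Because $B$ is good, we get
$$Y+\phi(X)\le D'+3\varepsilon\bigl(Y+\phi(X)\bigr)+\mu\omega\ln(1/\varepsilon)+O(\varepsilon).$$
Rearranging proves the claim. ∎

**Claim 3.6.** *If $B$ is good and a minimizer $\zeta$ has $y\ne0$, then some $i\in L\setminus B$ satisfies $\Psi(B+i)\le\Psi(B)+\varepsilon f_i/10$.*

*Proof.* Put $\nu=\phi'(X)\le5/\varepsilon$ and $w_i=\nu f_i>0$. For $j\in C_g$, put
$$\lambda_j=\mu/s_g,\qquad p_j=\min\{\lambda_j,\,d(j,A_0\cup B)\}.$$
Up to a constant, the linearization of the objective at $\zeta$ is
$$\Lambda=(1+\varepsilon)\sum_i\Bigl(w_iy_i+c\sum_jx_{ij}d_{ij}\Bigr)+\sum_j\bigl(u_j\,d(j,A_0\cup B)+z_j\lambda_j\bigr).$$
The constraints $s_g>0$ are not tight at $\zeta$. So $\zeta$ minimizes $\Lambda$ even when they are omitted.

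**Choosing $i$.** If $y_i>0$, then $\sum_j(p_j-cd_{ij})^+\ge w_i$. Otherwise we could decrease $\Lambda$ by setting $y_i=0$ and moving each $x_{ij}$ to the cheaper of $u_j$ and $z_j$.

Hence there is a least $t$ at which some $i\in L$ has $\sum_j(\min\{t,p_j\}-cd_{ij})^+=w_i$. Fix this $t$ and $i$, and put
$$\alpha_j=\min\{t,p_j\},\qquad b_j=(\alpha_j-cd_{ij})^+,\qquad S=\{j:b_j>0\}.$$
Then
$$\sum_jb_j=w_i,\qquad\sum_j(\alpha_j-cd_{i'j})^+\le w_{i'}\quad\text{for all }i'\in L. \tag{5}$$
Moreover $i\notin B$, since otherwise $p_j\le d_{ij}$ and every $b_j$ would vanish.

**A move with a large linear saving.** Let $\Lambda'$ be $\Lambda$ with distances measured to $A_0\cup B+i$, so that $\Lambda'\le\Lambda$. Call $i'\in L$ *near* if $d_{ii'}\le(1-1/c)t$, and *far* otherwise. Obtain $\bar\zeta$ from $\zeta$ as follows:

- Set $y_{i'}=0$ for all near $i'$.
- For $j\in S$, move all of its mass to $u_j$.
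- For $j\notin S$, move its mass at near facilities to whichever of $u_j,z_j$ is cheaper in $\Lambda'$.

Put
$$\Gamma=\Lambda(\zeta)-\Lambda'(\bar\zeta),\qquad Z=\sum_{i'\text{ near}}\Bigl(w_{i'}y_{i'}+c\sum_jx_{i'j}d_{i'j}\Bigr).$$

Give the mass of $\zeta$ the following unit *prices*:

| Mass | Price |
|---|---|
| $x_{i'j}$, $i'$ near | $\max\{\alpha_j,\,cd_{i'j}\}$ |
| $x_{i'j}$, $i'$ far | $cd_{i'j}$ |
| $u_j$ | $d(j,A_0\cup B)$ |
| $z_j$ | $\lambda_j$ |

By (5) and $x_{i'j}\le y_{i'}$, the mass at near facilities has total price at most $Z$. These facilities contribute $(1+\varepsilon)Z$ to $\Lambda(\zeta)$. So $\Gamma$ is at least $\varepsilon Z$ plus the total saving on the moved mass, where the saving is the price minus the new unit cost.

For $j\notin S$, the new unit cost is $\min\{p_j,d_{ij}\}$. If $p_j\le t$, this is at most $\alpha_j$. If $p_j>t$, then $\alpha_j=t$, and for near $i'$,
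$$d_{ij}\le d_{i'j}+(1-1/c)t\le\max\{t,\,cd_{i'j}\}.$$
In both cases the saving is nonnegative.

For $j\in S$, the new unit cost is at most $d_{ij}<\alpha_j/c$. Mass with price at least $\alpha_j$ saves at least $b_j$ per unit. All other mass lies at far facilities $i'$, where the saving is at least
$$cd_{i'j}-d_{ij}\ge(c-1)t-(c+1)d_{ij}=(t-cd_{ij})+(t/c-d_{ij})\ge b_j.$$
Here we used $c-2=1/c$. In addition, the mass $z_j$ saves at least $\lambda_j-d_{ij}\ge\lambda_j/2$ per unit. Therefore
$$\Gamma\ge\varepsilon Z+w_i,\qquad\Gamma\ge\tfrac12\sum_{j\in S}\lambda_jz_j.$$

Mass moved into $z_j$ comes from near facilities and had price at least $\lambda_j$. It follows that
$$\sum_j\lambda_j|\bar z_j-z_j|\le Z+2\Gamma=O(\Gamma/\varepsilon),\qquad\sum_{i'}w_{i'}|\bar y_{i'}-y_{i'}|\le Z\le\Gamma/\varepsilon. \tag{6}$$

**Taking part of the move.** Use $\zeta+(w_i/\Gamma)(\bar\zeta-\zeta)$ as a point for $B+i$. Opening $i$ adds $w_i$ to the linearized objective, and the partial move saves at least $w_i$. So the first-order change is at most zero.

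By (6), the changes $\delta X$ and $\delta s_g$ satisfy
$$|\delta X|=O(f_i/\varepsilon),\qquad\mu\sum_g\frac{|\delta s_g|}{s_g}=O(w_i/\varepsilon)=O(f_i/\varepsilon^2).$$
Since $f_i\le\varepsilon^8/\omega$, we have $|\delta X|\le\varepsilon$ and $|\delta s_g|\le s_g/2$. In particular, the new point is feasible.

Finally, use $e^a\le1+a+a^2$ for $|a|\le1$ and $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$. These give
$$\Psi(B+i)-\Psi(B)\le\frac{\nu(\delta X)^2}{\varepsilon}+\mu\sum_g\Bigl(\frac{\delta s_g}{s_g}\Bigr)^2=O\Bigl(\frac{f_i^2}{\varepsilon^4\mu}\Bigr)=O(\varepsilon^2f_i),$$
which is at most $\varepsilon f_i/10$. ∎

*Proof of Lemma 3.4.* Start with $B=\emptyset$. Repeatedly add the facility $i\in L\setminus B$ that minimizes $\Psi(B+i)-\varepsilon f_i/10$, up to additive error $\varepsilon/(2n)$. Return $A_0$ together with the longest prefix of this sequence whose cost is at most $P'+\varepsilon\ln(5/\varepsilon)$.

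Until some minimizer has $y=0$, the two claims maintain
$$f(B)\le4,\qquad\Psi(B)\le\Psi(\emptyset)+\frac{\varepsilon f(B)}{10}+\frac{\varepsilon|B|}{2n}.$$
Indeed, these inequalities make $B$ good. Claim 3.5 then gives $f(B)\le3$, and Claim 3.6 extends both inequalities to the next prefix.

By Claim 3.6, we reach a good prefix $B$ with a minimizer having $y=0$, at the latest when $B=L$. By Claim 3.5, this prefix is contained in the output. At that minimizer $x=0$, so $\sum_{j\in C_g}u_j>m'_g-\varepsilon$ for every $g$. Serving this much fractionally costs at least $1-\varepsilon$ times the sum of the $m'_g$ smallest distances. Hence
$$(1-\varepsilon)\,\mathrm{conn}(A_0\cup B;m')\le Y\le D'+O(\varepsilon).$$

The argument needs accurate values of $\Psi$ only on good sets, and upper bounds suffice elsewhere. At a minimizer for a good set, $X\le3$ and $\mu\ln(1/s_g)=O(\log(n+1))$. We may impose these bounds in the convex programs, and the ellipsoid method then gives the required accuracy in polynomial time. ∎

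### 3.4 Restoring the Outlier Budgets

*Proof of Theorem 3.1.* We try all values of the quantities guessed below and analyze the correct branch. A branch in which some step cannot be carried out is discarded.

**Step 1: a nearly feasible solution.** Guess $A_0$ and $(V_g)$ from Lemma 3.3. Guess $P'$, the value $f(O')$ rounded up to a multiple of $\varepsilon$. Apply Lemma 3.4 with $m'_g=(m_g-\lfloor2\theta^3V_g\rfloor)^+$. This gives $A_1\supseteq A_0$ with
$$f(A_1)\le1+O(\sqrt\varepsilon),\qquad\mathrm{conn}(A_1;m')\le3+O(\varepsilon)\le4.$$

Put $R_g=1/(\theta^2V_g)$, with $R_g=\infty$ if $V_g=0$. Define
$$\Phi(A)=\sum_g\int_0^{R_g}\bigl(m_g-N_g(A,r)\bigr)^+dr.$$
For $V_g>0$, call $(m_g-N_g(A,R_g))^+$ the *deficit* of group $g$. If $A$ has no deficits, then $\Phi(A)=\mathrm{conn}(A)$. By (1),
$$\Phi(O)\le1,\qquad\Phi(A_1)\le\mathrm{conn}(A_1;m')+2\omega\theta\le3+O(\varepsilon). \tag{7}$$

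The integrands in (1) are nonincreasing in $r$. So the deficit of $g$ under $A_1$ is at most
$$2\theta^3V_g+4/R_g\le5\theta^2V_g. \tag{8}$$
On the other hand, $\sigma^*$ serves at most $1/R_g$ clients at distance above $R_g$. With Lemma 3.3(c), this gives
$$N_g(A_1\cup O,R_g)\ge m_g-\theta^2V_g+V_g/2\ge m_g+V_g/3. \tag{9}$$

**Step 2: repairs by light facilities.** Consider the groups in turn. While $g$ has a deficit and some light facility $i$ increases $N_g(\cdot,R_g)$ by more than $f_iV_g/8$, add $i$.

By (8), the facilities added for $g$ before the last one cost at most $40\theta^2$ in total, and the last costs at most $\theta$. The resulting set $A_2$ therefore has $f(A_2)\le f(A_1)+\varepsilon$.

Suppose that $g$ still has a deficit. By (9) and submodularity, the individual increases in $N_g(A_2,R_g)$ offered by the facilities of $O$ sum to at least $V_g/3$. By the stopping rule and submodularity, the light facilities contribute at most $V_g/8$ to this sum. So some facility of $O_{\rm heavy}$ offers an increase of at least $\theta V_g/5\ge5\theta^2V_g$. By (8), *this one facility removes the whole deficit of $g$.*

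**Step 3: the second purchase.** Write $O_{\rm heavy}=\{o_1,\dots,o_q\}$. Guess $q$, and guess each cost $f_{o_s}$ rounded up to a multiple $\hat f_s$ of $\varepsilon\theta$. For each group $g$ with a deficit, guess an index $s(g)$ such that $o_{s(g)}$ removes it. Let
$$\mathcal F_s=\{i\in\mathcal F:\ f_i\le\hat f_s,\text{ and }A_2+i\text{ has no deficit in any group with }s(g)=s\}.$$
Then $o_s\in\mathcal F_s$. Any choice of one facility from each $\mathcal F_s$ removes all deficits.

Write $\mathrm{gain}(i\mid A)=\Phi(A)-\Phi(A+i)$. By supermodularity, gains do not increase as $A$ grows. Guess $P''$, the value $f(O_{\rm light})$ rounded up to a multiple of $\varepsilon$. Starting from $A_2$, run two phases.

1. For $s=1,\dots,q$, add the facility of $\mathcal F_s$ with the largest current gain.
2. Repeatedly add the light facility with the largest gain per unit cost. Stop when this phase has spent at least $P''$ or no light facility has positive gain.

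Recall that facilities of cost zero are already open. The final set $G$ has no deficits, and
$$f(G)\le f(A_2)+f(O)+2\varepsilon+\theta\le2+O(\sqrt\varepsilon).$$

The $s$-th choice of the first phase gains at least $\mathrm{gain}(o_s\mid G)$. Let $\beta$ be the largest gain per unit cost of a light facility outside $G$, or zero if there is none. If $\beta>0$, the second phase spent at least $P''$, always at rate at least $\beta$. In either case, it gained at least $\beta P''\ge\sum_{o\in O_{\rm light}}\mathrm{gain}(o\mid G)$. Consequently,
$$\Phi(A_2)-\Phi(G)\ge\sum_{o\in O}\mathrm{gain}(o\mid G)\ge\Phi(G)-\Phi(G\cup O)\ge\Phi(G)-1.$$
With (7), we obtain
$$\mathrm{conn}(G)=\Phi(G)\le\frac{\Phi(A_2)+1}{2}\le2+O(\varepsilon).$$
Both bounds on $G$ can be checked, so we can recognize a successful branch.

**Running time.** There are at most $(|\mathcal A|+1)^{1/\theta}$ choices of $A_0$ and $(2+\log_2n)^\omega$ choices of $(V_g)$. The other guesses have $\theta^{-O(1/\theta)}$ choices in all. Each branch takes polynomial time. By (3) and the standard inequality $(2+\log_2n)^s\le n\cdot s^{O(s)}$ for $s\ge2$, the total time is
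$$2^{O(\omega^2\varepsilon^{-9}\log^2(\omega/\varepsilon))}\,|I|^{O(1)}.$$
Rescaling $\varepsilon$ completes the proof. ∎

### 3.5 A Fixed Number of Groups

**Lemma 3.7.** *There is an absolute constant $\varepsilon_0>0$ with the following property. In the setting of Theorem 3.1, take $\theta=\varepsilon_0^8/\omega$ and suppose that $O_{\rm heavy}$ is given. Then in polynomial time we can find $G$ with $f(G)\le1.705P$ and $\mathrm{conn}(G)\le1.705D$.*

*Proof.* Normalize as before. Apply Lemma 3.4 with $A_0=O_{\rm heavy}$, $m'=m$, $P'=1-f(O_{\rm heavy})$ and $D'=c$. We get $A$ with
$$f(A)\le1+O(\sqrt{\varepsilon_0}),\qquad\mathrm{conn}(A)-1\le\sqrt2+O(\varepsilon_0).$$

Now repeatedly add the light facility that decreases $\mathrm{conn}$ most per unit cost. Stop when $\mathrm{conn}(A)\le1$ or at least $0.702$ has been spent.

By supermodularity and $f(O_{\rm light})\le1$, the best rate is at least $\mathrm{conn}(A)-1$. So adding $i$ multiplies $\mathrm{conn}(A)-1$ by at most $1-f_i\le e^{-f_i}$. Since $\sqrt2\,e^{-0.702}<0.702$, both final costs are at most $1.702+O(\sqrt{\varepsilon_0})$. ∎

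Theorem 1.5 follows by guessing $P$ and $D$ within a factor $1.001$ and trying all $n^{O(\omega)}$ choices of $O_{\rm heavy}$.

## 4 $k$-Median with Fair Outliers

### 4.1 Our Algorithm

Give every facility opening cost 1, set $P=k$, and guess $D$ as in Section 3.

1. If $k\ge\omega/\varepsilon_0^8$, apply Lemma 3.7 with $O_{\rm heavy}=\emptyset$.
2. Otherwise, apply Theorem 3.1 with accuracy $\min\{\varepsilon,1/(k+1)\}$.

Over all guesses, return the cheapest solution that has at most $2k$ centers.

### 4.2 Analysis

Consider the correct guess of $D$. In the first case, each normalized opening cost is $1/k\le\theta$, so there are indeed no heavy facilities. We obtain at most $1.705k$ centers with connection cost at most $1.705D$.

In the second case, the connection cost is at most $(2+\varepsilon)D$. The number of centers is an integer no larger than $2k+k/(k+1)$, so it is at most $2k$. Since $k=O(\omega)$ in this case, the running time is $2^{\mathrm{poly}(\omega/\varepsilon)}|I|^{O(1)}$.

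After rescaling $\varepsilon$, this proves the algorithmic part of Theorem 1.6.

## A Lower Bounds

A 2-CSP instance consists of variables over an alphabet $[N]$ and constraints on pairs of variables, with at most one constraint per pair. We use the Parameterized Inapproximability Hypothesis, proved under ETH in [12, Theorem 1.2], in its standard amplified form (see, for example, [7, Theorem 35]).

**Theorem A.1.** *Assume ETH and fix $\varepsilon\in(0,1)$. No algorithm that is fixed-parameter tractable in the number of variables can distinguish satisfiable 2-CSP instances from those in which every assignment satisfies less than an $\varepsilon$ fraction of the constraints.*

Take an instance with $M$ constraints. Create a facility $(e,\alpha)$ of cost 1 for each constraint $e$ and each assignment $\alpha$ to its two variables that satisfies it. Place the facilities on a line with spacing $2M$. Every client is co-located with a facility, and there are two kinds of groups.

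- **One group for each constraint $e$.** It has one client at every facility $(e,\alpha)$. Its demand $m_g$ is 1.
- **One group for each ordered pair $(e,e')$ of distinct constraints sharing a variable $u$.** It has $\alpha(u)$ clients at every facility $(e,\alpha)$ and $N+1-\alpha'(u)$ clients at every facility $(e',\alpha')$. Its demand $m_g$ is $N+1$.

Set $\ell_g=|C_g|-m_g$. The construction has polynomial size, and $\omega\le M^2$.

**Lemma A.2.** *If the 2-CSP instance is satisfiable, then $M$ facilities meet all demands at connection cost zero. Conversely, if at most $(2-\varepsilon)M$ facilities meet all demands at connection cost zero, then some assignment satisfies at least $\varepsilon M$ constraints.*

*Proof.* Given a satisfying assignment $\alpha$, open for each constraint the facility that agrees with $\alpha$. Each group of the first kind has one client at an open facility. Each group of the second kind has $\alpha(u)+N+1-\alpha(u)=N+1$ such clients.

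For the converse, the groups of the first kind force at least one open facility for each constraint. Hence at least $\varepsilon M$ constraints have exactly one.

Let $e,e'$ be two of these constraints that share a variable $u$, and let $(e,\alpha)$ and $(e',\alpha')$ be their open facilities. The group of $(e,e')$ gives $\alpha(u)\ge\alpha'(u)$, and the group of $(e',e)$ gives the reverse inequality. So the partial assignments of these constraints agree, and any common extension satisfies all of them. ∎

*Proof of Theorem 1.4 and the lower bound in Theorem 1.6.* We may assume $\varepsilon<1$. If some group has fewer clients than its demand, the 2-CSP instance is unsatisfiable and we reject it. Otherwise the construction is a valid instance.

Suppose that the 2-CSP instance is satisfiable. A $(2-\varepsilon)$-approximation for facility location then returns a solution of cost at most $(2-\varepsilon)M$. Every positive distance is at least $2M$, so this solution has connection cost zero and at most $(2-\varepsilon)M$ facilities.

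For $k$-median with $k=M$, the optimum is zero. An algorithm with any finite ratio and at most $(2-\varepsilon)k$ centers therefore returns a solution of the same kind.

By Lemma A.2, no such solution exists when every assignment satisfies fewer than $\varepsilon M$ constraints. Either algorithm would thus distinguish the two cases of Theorem A.1. Since $\omega$ is bounded by a function of the number of variables, a running time of $h(\omega)|I|^{O(1)}$ contradicts ETH. ∎
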